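\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\sxc}{sxc}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Example}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Size Lower Bounds for Convex and Min--Max Lyapunov Certificates of Positive Switching Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The min and max lifts turn any path-complete Lyapunov function into a common one, and De Bruijn graphs with copositive norms approximate the joint spectral radius of nonnegative matrices to any accuracy. Both constructions have exponential size. We show that, within broad classes of certificates, both exponents are optimal up to a constant factor. First, we construct two nonnegative matrices of dimension at most $N$ whose stability is certified by dual copositive norms on a graph with at most $N$ nodes. For this system, every convex common Lyapunov function needs a semidefinite description of size $2^{\Omega(N)}$, and every common Lyapunov function given by a formula in minima, maxima and sums of nonnegative linear forms needs $2^{\Omega(N)}$ terms. Second, for small $\varepsilon\geq n^{-1/4}$, we construct two binary $n\times n$ matrices for which every path-complete certificate with convex pieces and relative accuracy $\varepsilon$ has semidefinite size $n^{\Omega(1/\varepsilon)}$, even if the graph and the pieces are designed for these matrices. Neither bound relies on a complexity assumption.
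\end{abstract}

\section{Introduction}

This paper concerns \emph{positive switching systems}
\begin{equation}\label{eq:system}
\xi(t+1)=A_{\sigma(t)}\xi(t),
\end{equation}
where an arbitrary signal $\sigma$ selects, at each time, a matrix of $\cA=\{A_1,\dots,A_M\}\subset\R^{n\times n}_{\geq0}$. The worst-case growth rate of \eqref{eq:system} is the \emph{joint spectral radius} (JSR) $\rho(\cA)$. It can be bounded with a \emph{common Lyapunov function} (CLF), or with a \emph{path-complete Lyapunov function} (PCLF) \cite{AJPR}. The latter consists of several functions, taken from a \emph{template} and tied together by the edges of a labeled graph.

Debauche, Della Rossa and Jungers \cite{DDJ} compare such criteria through \emph{lifts}, which are operations on graphs that reflect closure of the template under sum, minimum, maximum or composition with the dynamics. Two of their results are our starting point. The first \cite[Proposition~3]{DDJ}, which builds on \cite[Theorem~III.8]{PAAJ}, is that a max lift followed by a min lift reduces any PCLF to a CLF. For templates closed under both operations, all graphs are therefore equally conservative. However, a graph with $N$ nodes may produce a CLF with about $2^N$ terms. The second \cite[Theorem~8]{DDJ} is that dual copositive norms on a De Bruijn graph with $M^{l-1}$ nodes approximate the JSR within a factor $n^{1/l}$.

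One may hope to avoid these exponentials with better lifts, richer templates, or graphs adapted to the system. We prove two lower bounds that limit such improvements, both with $M=2$.
\begin{itemize}
\item Theorem~\ref{thm:lift} gives a system of dimension at most $N$ that has a PCLF made of at most $N$ dual copositive norms. Every convex CLF of this system needs a linear matrix inequality (LMI) of size $2^{\Omega(N)}$ to describe its unit sublevel set, even with auxiliary variables. Every CLF written as a formula in $\min$, $\max$ and $+$ of nonnegative linear forms needs $2^{\Omega(N)}$ leaves. The CLF is not required to have any relation with the given PCLF. The double lift matches both bounds, up to the constant in the exponent.
\item Theorem~\ref{thm:jsr} gives, for $l$ between a constant multiple of $\ln n$ and $n^{1/3}$, a system for which accuracy $n^{1/l}$ requires total LMI size $2^{\Omega(l)}$, for every path-complete graph and every choice of convex pieces. The De Bruijn hierarchy matches this bound in the same sense.
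\end{itemize}
Thus a general graph can be exponentially more concise than every convex CLF, and yet no graph with convex pieces improves on De Bruijn graphs by more than a polynomial in the worst case.

Later work on lifts has characterized when one graph is less conservative than another \cite{DDJ22,DDJ23}, and has used lifts to refine graphs \cite{JJ,NJ}. The closest lower bounds that we know are those of Ahmadi and Jungers \cite{AJ}. They show that the degree or the number of pieces of a polynomial, polytopic or piecewise quadratic CLF cannot be bounded in terms of the dimension and the number of modes. Their results do not treat auxiliary variables, and do not compare CLFs with a small PCLF of the same system. The hardness results of \cite{TB,BN} exclude algorithms that are polynomial in $n$ and in the inverse accuracy, provided that $\mathrm{P}\neq\mathrm{NP}$. Theorem~\ref{thm:jsr} is unconditional, and concerns the existence of a certificate rather than the search for it.

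Our tools come from the theory of extended formulations. The method of deriving semidefinite size bounds from sum-of-squares degree bounds is due to Lee, Raghavendra and Steurer \cite{LRS}. It has recently been pushed to exponential bounds for matchings \cite{OAI} and for constraint satisfaction problems \cite{KL}. Lemma~\ref{lem:smooth} is a convenient form of this method, and we claim no novelty for it. We also use a set system from \cite{GP,GJW}, and adapt an observation of Hrube\v{s} \cite{Hru} on monotone formulas. Our contribution is to realize such hard instances as switching systems: in the first case with a path-complete certificate of linear order, and in the second so that no graph can help.

Section~\ref{sec:prelim} defines the size of a certificate and states the tools. Sections~\ref{sec:lift} and~\ref{sec:jsr} prove the two theorems. The tools are proved in Appendix~\ref{sec:app}.

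\medskip
\noindent{\bf Notation:} We write $\langle q\rangle=\{1,\dots,q\}$. The vectors $\be_a$ form the canonical basis, $\one$ is the all-ones vector, and $\one_P$ is the indicator of a set $P$. Inequalities between vectors are componentwise. The Frobenius norm is $\|\cdot\|_{\rm F}$, and PSD stands for symmetric positive semidefinite. For a word $w=i_1\cdots i_t$ we put $A_w=A_{i_t}\cdots A_{i_1}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Certificates and their size}

A graph $\cG=(S,E)$ with $E\subseteq S\times S\times\langle M\rangle$ is \emph{path-complete} if every finite word labels a path. It is \emph{complete} (resp.\ \emph{co-complete}) if every node has an outgoing (resp.\ incoming) edge with each label. A PCLF on a path-complete graph is a family of continuous, positive definite, radially unbounded functions $V_a$, on $\R^n$ or on $\R^n_{\geq0}$, such that $V_{a'}(A_i\xi)\leq V_a(\xi)$ for all $\xi$ and all $(a,a',i)\in E$. A CLF is a PCLF with one node.

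A vector $v\in\R^n_{>0}$ defines on $\R^n_{\geq0}$ the \emph{primal} and \emph{dual copositive norms} $g_v(\xi)=v^\top\xi$ and $g^\star_v(\xi)=\max_j\xi_j/v_j$. For dual norms, the inequality of the edge $(a,a',i)$ reads $A_iv_a\leq v_{a'}$ \cite[Proposition~5]{DDJ}.

\begin{defn}[Semidefinite size]
For a convex set $K$, let $\sxc(K)$ be the least $r\geq1$ such that $K=\{\Psi(w):\Phi(w)\succeq0\}$, where $\Psi$ and $\Phi$ are affine maps on some Euclidean space and $\Phi$ takes values in the symmetric $r\times r$ matrices. If there is no such $r$, then $\sxc(K)=\infty$.
\end{defn}

We use the standard calculus of these descriptions. A polyhedron given by $r$ inequalities has size at most $r$. Affine images and affine sections do not increase the size. It is subadditive under products and intersections. By homogenization, the convex hull of two nonempty bounded sets of sizes $r_1,r_2$ has size at most $r_1+r_2+2$.

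\begin{defn}[Convex certificate]
A \emph{body} is a bounded convex subset of $\R^n$ that contains $[0,\delta]^n$ for some $\delta>0$. A \emph{convex certificate of rate $\gamma>0$} for $\cA$ is a path-complete graph $(S,E)$ together with bodies $(K_a)_{a\in S}$ such that
\[
A_iK_a\subseteq\gamma K_{a'}\qquad\text{for all }(a,a',i)\in E.
\]
Its \emph{size} is $\sum_{a\in S}\sxc(K_a)$.
\end{defn}

The unit sublevel sets of any PCLF with convex pieces for $\cA/\gamma$ form such a certificate. Copositive norms and quadratic forms cost at most $2n$ per node. We do not charge for verifying the inclusions, which only strengthens the lower bounds.

\begin{rem}[Sums of squares]\label{rem:sos}
Sum-of-squares (SOS) certificates \cite{PJ,AJPR} are covered even when their polynomials are not convex. Suppose that the $V_a$ are forms of degree $2d$, and that $V_a(\xi)-\delta\|\xi\|_2^{2d}$ and $V_a(\xi)-V_{a'}(A_i\xi/\gamma)$ are SOS for all nodes and edges, with $\delta>0$. Let $K_a$ consist of the points $(\Lambda\xi_1,\dots,\Lambda\xi_n)$, where $\Lambda$ is a linear functional on polynomials of degree at most $2d$ that is nonnegative on squares and satisfies $\Lambda1=1$ and $\Lambda V_a\leq1$. This set contains $\{V_a\leq1\}$. It is bounded because $\|\xi\|_2^{2d}\pm2d\,\xi_j+2d-1$ is SOS. Substituting $A_i\xi/\gamma$ for $\xi$ gives $A_iK_a\subseteq\gamma K_{a'}$. Finally, $\sxc(K_a)\leq\binom{n+d}{d}+1$. \hfill$\triangle$
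\end{rem}

The min lift produces nonconvex functions, for which we need a second measure.

\begin{defn}[Expression]
An \emph{expression} is a rooted binary tree whose leaves carry linear forms with nonnegative coefficients, and whose other nodes carry $\min$, $\max$ or $+$. We identify it with the positively homogeneous function that it computes on $\R^n_{\geq0}$.
\end{defn}

A copositive norm is an expression with at most $n$ leaves, and composition with a nonnegative matrix does not change the number of leaves. Hence any sequence of the sum, min, max and forward composition lifts of \cite{DDJ}, applied to copositive norms, produces expressions. A subexpression that is used twice is counted twice.

\subsection{Tools from extended formulations}

The \emph{PSD rank} of a nonnegative matrix $\Gamma$ is the least $r$ such that $\Gamma(x,y)=\tr(X_xY_y)$ for PSD matrices $X_x,Y_y$ of order $r$. The next lemma is standard \cite{GPT}.

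\begin{lem}\label{lem:fact}
If the points $\xi_x$ belong to a convex set $K$ and the affine functions $\ell_y$ are nonnegative on $K$, then the matrix $(\ell_y(\xi_x))_{x,y}$ has PSD rank at most $\sxc(K)+1$.
\end{lem}

Every function on $\{\pm1\}^q$ has a unique expansion $f=\sum_{F\subseteq\langle q\rangle}\hat f(F)z^F$, where $z^F=\prod_{e\in F}z_e$. The norm $\|f\|_*=\sum_F|\hat f(F)|$ is submultiplicative. A \emph{pseudo-expectation of order $d$} is a linear functional $\pE$ on these functions such that $\pE1=1$, $|\pE z^F|\leq1$ for all $F$, and $\pE f^2\geq0$ whenever $\deg f\leq d$. In particular $|\pE f|\leq\|f\|_*$.

Given an integer $b\geq2$, put
\[
\cX=(\{\pm1\}^b)^q,\qquad\cY=\langle b\rangle^q,\qquad x[y]=(x_{e,y_e})_{e\in\langle q\rangle}\in\{\pm1\}^q .
\]
Probabilities and expectations on $\cX\times\cY$ are uniform.

\begin{lem}\label{lem:smooth}
Let $\Gamma:\cX\times\cY\to[0,1]$ have PSD rank at most $r$, and let $\overline\Gamma(z)=\E\big[\Gamma(x,y)\mid x[y]=z\big]$. For every integer $d\geq0$ there is a sum $\mathsf s$ of squares of polynomials of degree at most $d$ such that
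\[
\|\overline\Gamma-\mathsf s\|_*\leq r\,2^{3q/2}\,b^{-(d+1)/4}.
\]
Consequently $\pE\,\overline\Gamma\geq-r\,2^{3q/2}b^{-(d+1)/4}$ for every pseudo-expectation of order $d$.
\end{lem}

\section{The Cost of the Min and Max Lifts}\label{sec:lift}

We first record the size of the construction in \cite{PAAJ,DDJ}.

\begin{prop}\label{prop:upper}
If $\cA$ has a PCLF made of $N$ dual copositive norms, then it has a CLF that is an expression with at most $n2^N$ leaves, and an invariant body of size at most $(2n+2)2^N$.
\end{prop}

\begin{proof}
For a word $w$, let $v_w$ be the componentwise minimum of the vectors $v_a$ over the end nodes $a$ of the paths labeled $w$. There are at most $2^N$ distinct vectors $v_w$, and $A_iv_w\leq v_{wi}$. Take the function $\min_wg^\star_{v_w}$ and the convex hull of the boxes $[0,v_w]$.
\end{proof}

Our first theorem shows that both exponents have the right order.

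\begin{thm}\label{thm:lift}
There is $c>0$ such that, for every sufficiently large $N$, some pair $\cA=\{A_1,A_2\}$ of nonnegative matrices of dimension $n\leq N$ has the following properties.
\begin{enumerate}
\item[(a)] There are a path-complete graph $(S,E)$ with $|S|\leq N$ and vectors $v_a\in\R^n_{>0}$ such that $A_iv_a\leq(1-N^{-2})v_{a'}$ for all $(a,a',i)\in E$. In particular $\rho(\cA)\leq1-N^{-2}$.
\item[(b)] Every body $K$ with $A_1K\subseteq K$ and $A_2K\subseteq K$ has $\sxc(K)\geq2^{cN}$.
\item[(c)] Every expression that is a CLF for $\cA$ has at least $2^{cN}$ leaves.
\end{enumerate}
\end{thm}

The proof occupies the next four subsections.

\subsection{From intersecting sets to a positive system}\label{sec:constr}

Let $\pi_1,\dots,\pi_{m-1}$ be permutations of a finite set $\Omega$. Let $P\subsetneq\Omega$ and $Q\subseteq\Omega$ satisfy
\begin{equation}\label{eq:intersect}
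\pi(P)\cap Q\neq\emptyset\quad\text{for every $\pi$ in the group generated by }\pi_1,\dots,\pi_{m-1}.
\end{equation}
Put $k=|Q|$ and $u=\one-\one_P$, and define matrices on $\R^\Omega$ by
\[
C_0=\frac{u\,\one_Q^\top}{k-1/2},\qquad C_j\be_a=\be_{\pi_j(a)}\quad(1\leq j<m).
\]
Let $\cH$ be the graph on $\Omega$ with the edges $(a,\pi_j(a),j)$ for all $a$ and $1\leq j<m$, and the edges $(a,a',0)$ for all $a\in Q$ and $a'\in P$.

We pass from $m$ modes to two by a variant of the usual block encoding (see \cite{BT}). On $(\R^\Omega)^m$, let
\[
B_1(\xi^0,\dots,\xi^{m-1})=(\xi^{m-1},\xi^0,\dots,\xi^{m-2}),\qquad
B_2(\xi^0,\dots,\xi^{m-1})=\Big(\sum_jC_j\xi^j,0,\dots,0\Big).
\]
Let $\cG$ be the graph on $\Omega\times\Z_m$ that has an edge labeled $1$ from each $(a,j)$ to $(a,j+1)$, and an edge labeled $2$ from $(a,j)$ to $(a',0)$ for each edge $(a,a',j)$ of $\cH$.

\begin{lem}\label{lem:pclf}
The graph $\cG$ is path-complete. For every $\lambda>1$, its nodes can be given strictly positive vectors such that $B_iv\leq\lambda v'$ whenever an edge labeled $i$ leads from a node with vector $v$ to a node with vector $v'$.
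\end{lem}

\begin{proof}
By \eqref{eq:intersect}, every word without the letter $0$, including the empty word, labels a path of $\cH$ from $P$ to $Q$. Any two such paths can be joined by an edge labeled $0$. Hence $\cH$ is path-complete. A binary word has the form $1^{j_1}2\cdots1^{j_t}2\,1^{j_{t+1}}$. It is read in $\cG$ by starting in $\Omega\times\{0\}$ and following a path of $\cH$ with labels $j_1,\dots,j_t$ modulo $m$.

Put $v_a=\one-\frac12\be_a$. For $j\geq1$ we have $C_jv_a=v_{\pi_j(a)}$. For $a\in Q$ and $a'\in P$ we have $C_0v_a=u\leq v_{a'}$. Let $v_{a,j}$ be equal to $v_a$ in block $j$ and to $\delta\one$ in the other blocks. Then $B_1v_{a,j}=v_{a,j+1}$. Since $C_i\one\leq2\cdot\one$ for all $i$, for an edge $(a,a',j)$ of $\cH$ the block $0$ of $B_2v_{a,j}$ is at most $v_{a'}+2m\delta\one\leq(1+4m\delta)v_{a'}$. The other blocks vanish. Take $\delta=(\lambda-1)/(4m)$.
\end{proof}

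\begin{exmp}
Let $\Omega=\Z_3$, $\pi_1(a)=a+1$ and $P=Q=\{0,1\}$. The graph $\cH$ is path-complete because any two pairs in $\Z_3$ meet. It is neither complete nor co-complete, since no edge labeled $0$ touches the node $2$. The double lift turns a PCLF $(V_0,V_1,V_2)$ on $\cH$ into the median of the three functions. \hfill$\triangle$
\end{exmp}

A path of $\cH$ follows a single point of $P$, chosen in advance so that it will land in $Q$. A CLF cannot make this choice, because it does not know the future of the signal. We now select $P$ and $Q$ so that this knowledge is worth an exponential factor.

\subsection{A hard instance with boundedly many generators}

The sets below come from the parity construction of \cite{GP,GJW}. We place it on a Cayley graph, so that $m$ stays bounded.

For a prime $p\geq5$, let $H=\mathrm{SL}_2(\mathbb F_p)$ and $k=|H|=p^3-p$. Let $\Sigma$ consist of $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$. The Cayley graph with edges $\{h,hs\}$, $s\in\Sigma$, is $4$-regular. We identify its edge set with $\langle q\rangle$, where $q=2k$. Write $\partial U$ for the set of edges leaving $U\subseteq H$, and $\partial h$ for the four edges at $h$. These graphs are expanders \cite[Section~4.4]{Lub}: there is $\eta\in(0,1]$, independent of $p$, such that $|\partial U|\geq\eta|U|$ whenever $|U|\leq k/2$. Fix an integer $b\geq2^{160/\eta}$.

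Let $\chi_h=-1$ if $h$ is the identity and $\chi_h=1$ otherwise, and define
\[
\nu(z)=\big|\{h\in H:z^{\partial h}\neq\chi_h\}\big|,\qquad z\in\{\pm1\}^q.
\]
Since $\prod_hz^{\partial h}=1$ and $\prod_h\chi_h=-1$, we always have $\nu(z)\geq1$.

A \emph{tag} is an element of $\langle b\rangle\times\{\pm1\}$. A point of $\Omega$ is a vertex $h\in H$ together with a tag for each edge of $\partial h$, so $|\Omega|=(2b)^4k$. Let $P$ be the set of points whose four signs have product $-\chi_h$. For $(y,z)\in\cY\times\{\pm1\}^q$, let $Q_{y,z}$ be the set of the $k$ points in which every edge $e$ that appears has the tag $(y_e,z_e)$. Then
\begin{equation}\label{eq:count}
|P\cap Q_{y,z}|=\nu(z)\geq1.
\end{equation}
Put $Q_y=Q_{y,\one}$, and let $Q$ be any one of the sets $Q_y$.

We use two kinds of permutations of $\Omega$. The \emph{translation} $\mathsf t_g$ moves a vertex and its tagged edges by left multiplication by $g\in H$. A \emph{retagging} of the edge $e$ applies a fixed permutation of the set of tags to the tag of $e$, in all points in which $e$ appears. Let $\pi_1,\dots,\pi_{m-1}$ list the translations by elements of $\Sigma$ and the retaggings of the four edges at the identity. The number $m=5+4\,(2b)!$ does not depend on $p$. Every $\pi_j$ permutes the family of sets $Q_{y,z}$, so \eqref{eq:count} implies \eqref{eq:intersect}.

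\begin{lem}\label{lem:words}
There are vectors $u_x\in\{0,1\}^\Omega$, $x\in\cX$, such that $\one_{Q_y}^\top u_x=k-\nu(x[y])$ for all $y\in\cY$. Each $u_x$ is the image of $u$ under a product of at most $4k$ matrices $C_j$. Each matrix $u\,\one_{Q_y}^\top/(k-1/2)$ is a product of at most $4k+1$ matrices $C_j$.
\end{lem}

\begin{proof}
We first show that a permutation consisting of one retagging for each edge is a product of at most $4k$ generators. Retaggings of different edges commute. A retagging of an edge at $h$ has the form $\mathsf t_h\pi_j\mathsf t_h^{-1}$. Take a closed walk $h_0,h_1,\dots$ of length at most $2k$ that starts at the identity and visits every vertex, and order the $2k$ retaggings along this walk. Each factor $\mathsf t_{h_i}^{-1}\mathsf t_{h_{i+1}}$ is a generator, which proves the claim.

Let $\pi^x$ be the involution that retags every edge $e$ by $(j,s)\mapsto(j,sx_{e,j})$, and put $u_x=\one-\one_{\pi^x(P)}$. As $\pi^x(Q_y)=Q_{y,x[y]}$, the first two assertions follow from \eqref{eq:count} and the claim. For the last one, retag the edges so as to send $Q_y$ to $Q$, and then apply $C_0$.
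\end{proof}

\begin{lem}\label{lem:sandwich}
Suppose that a convex set $K\subseteq\R^\Omega$ contains every $u_x$, and that $\one_{Q_y}^\top\xi\leq k-\frac1{4k}$ for all $\xi\in K$ and $y\in\cY$. Then $\sxc(K)\geq2^k/(4k^2)-1$.
\end{lem}

\begin{proof}
We use Grigoriev's functional \cite{Gri}. Write $\chi(U)=\prod_{h\in U}\chi_h$. If $F=\partial U$ with $|U|<k/2$, put $\pE z^F=\chi(U)$; such a set $U$ is unique because the graph is connected. For all other $F$, put $\pE z^F=0$.

Let $d=\lfloor\eta k/10\rfloor$. Call two sets of at most $d$ edges equivalent if their symmetric difference has the form $\partial U$. Fix $F_0$ in an equivalence class. By expansion, every $F$ in this class satisfies $F\triangle F_0=\partial U_F$ with $|U_F|\leq2d/\eta\leq k/5$. Hence $\pE[z^Fz^{F'}]=\chi(U_F)\chi(U_{F'})$ within the class, while this quantity is zero between different classes. So $\pE$ is a pseudo-expectation of order $d$. Since $\nu=\sum_h(1-\chi_hz^{\partial h})/2$, we have $\pE\nu=0$.

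By Lemmas~\ref{lem:fact} and~\ref{lem:words}, the matrix $\Gamma(x,y)=\big(\nu(x[y])-\frac1{4k}\big)/k$ has PSD rank at most $r=\sxc(K)+1$. Its entries lie in $[0,1]$. Lemma~\ref{lem:smooth} now gives
\[
\frac1{4k^2}=-\pE\,\overline\Gamma\leq r\,2^{3k}b^{-\eta k/40}\leq r\,2^{-k}.\qedhere
\]
\end{proof}

\subsection{Convexifying an expression}

The next lemma allows us to apply Lemma~\ref{lem:sandwich} to nonconvex functions. It is a real-valued analogue of the passage from monotone formulas to extended formulations in \cite{Hru}. For $U\subseteq\Omega$, define the convex function
\[
\phi_U(\xi)=\max\{0,\ \one_U^\top\xi-|U|+1\}.
\]

\begin{lem}\label{lem:convexify}
Let $V$ be an expression on $\R^\Omega_{\geq0}$ with $s$ leaves. There is a polytope $\Pi\subseteq[0,1]^\Omega\times\R$ with $\sxc(\Pi)\leq(2|\Omega|+4)s$ such that:
\begin{enumerate}
\item[(1)] $(\xi,t)\in\Pi$ whenever $\xi\in[0,1]^\Omega$ and $V(\xi)\leq t\leq1$;
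\item[(2)] $t\geq V(\one_U)\,\phi_U(\xi)$ for all $(\xi,t)\in\Pi$ and all $U\subseteq\Omega$.
\end{enumerate}
\end{lem}

\begin{proof}
For a leaf, let $\Pi$ be the set described in (1), which has $2|\Omega|+2$ inequalities. On the cube we have $\xi_a\geq\phi_U(\xi)$ for every $a\in U$. The coefficients of the leaf are nonnegative, so (2) holds.

Suppose that $\Pi_1,\Pi_2$ have been built for $V_1,V_2$. For $\max\{V_1,V_2\}$, take $\Pi_1\cap\Pi_2$. For $V_1+V_2$, take $\{(\xi,t_1+t_2):(\xi,t_1)\in\Pi_1,\ (\xi,t_2)\in\Pi_2\}$; here (1) follows by choosing $t_1=V_1(\xi)$, and (2) by addition. For $V=\min\{V_1,V_2\}$, take the convex hull of $\Pi_1\cup\Pi_2$. Then (1) is clear, and (2) is a convex condition that holds on both $\Pi_1$ and $\Pi_2$. In each case the size is at most $\sxc(\Pi_1)+\sxc(\Pi_2)+2$.
\end{proof}

\subsection{Proof of the separation}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
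Take the largest prime $p$ for which $n=m|\Omega|=m(2b)^4k$ is at most $N$. By Bertrand's postulate, $k$ is at least a constant multiple of $N$. Define $\kappa,\beta,\gamma\in(0,1)$ by
\[
\kappa^2=\frac{k-1/2}{k-1/4},\qquad\beta^{4k+1}=\kappa,\qquad\gamma^m=\beta,
\]
and let $A_i=\gamma B_i$.

(a) We have $\ln\gamma\leq-1/(32mk^2)$, so $\sqrt\gamma\leq1-1/(128mk^2)\leq1-N^{-2}$. The graph $\cG$ has $n$ nodes. Apply Lemma~\ref{lem:pclf} with $\lambda=\gamma^{-1/2}$.

For the other two parts, note that
\begin{equation}\label{eq:block}
A_2A_1^j(\xi,0,\dots,0)=(\gamma^{j+1}C_j\xi,0,\dots,0)\quad\text{and}\quad\gamma^{j+1}\geq\beta\qquad(0\leq j<m).
\end{equation}

(b) Let $K_0=\{\xi:(\xi,0,\dots,0)\in K\}$. This set is convex and contains $0$, so \eqref{eq:block} gives $\beta C_jK_0\subseteq K_0$ for all $j$. Rescale $K$ so that $\sup\{t:tu\in K_0\}=1$. Then $\beta u\in K_0$, and Lemma~\ref{lem:words} gives $\kappa u_x\in K_0$ for all $x$. The same lemma shows that, for all $\xi\in K_0$ and all $y$,
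\[
\kappa\,\frac{\one_{Q_y}^\top\xi}{k-1/2}\,u\in K_0,\qquad\text{and hence}\qquad\kappa\,\one_{Q_y}^\top\xi\leq k-\tfrac12.
\]
Thus $\kappa^{-1}K_0$ contains every $u_x$, and its points satisfy $\one_{Q_y}^\top\xi\leq k-\frac14$. By Lemma~\ref{lem:sandwich}, $\sxc(K)\geq\sxc(K_0)\geq2^k/(4k^2)-1$.

(c) Suppose that the CLF has $s$ leaves, and let $V$ be its restriction to block $0$. By \eqref{eq:block} and homogeneity, $\beta V(C_j\xi)\leq V(\xi)$ for all $\xi\geq0$. Lemma~\ref{lem:words} therefore gives
\[
\kappa V(u_x)\leq V(u),\qquad\frac{\kappa k}{k-1/2}\,V(u)\leq V(\one_{Q_y}).
\]
Since $V(u)>0$, we may rescale the leaves so that $\kappa kV(u)=k-\frac12$. Then $V(\one_{Q_y})\geq1$ and $V(u_x)\leq1-\frac1{4k}$. Let $K$ be the section at $t=1-\frac1{4k}$ of the polytope of Lemma~\ref{lem:convexify}. It contains every $u_x$. On it we have $\phi_{Q_y}\leq1-\frac1{4k}$, so $\one_{Q_y}^\top\xi\leq k-\frac1{4k}$. By Lemma~\ref{lem:sandwich}, $(2|\Omega|+4)s\geq2^k/(4k^2)-1$.

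Since $k$ is of order $N$, both bounds give the claim for a suitable $c>0$ and all large $N$.
\end{proof}

\begin{rem}[Complete and co-complete graphs]
A convex certificate of rate $1$ on a complete (resp.\ co-complete) graph yields an invariant body, namely the convex hull (resp.\ intersection) of its pieces. For the system of Theorem~\ref{thm:lift}, every such certificate therefore has size at least $2^{cN}/3$. This applies to the primal and dual De Bruijn graphs, with copositive, quadratic or SOS pieces. \hfill$\triangle$
\end{rem}

\begin{rem}[Stability margin]
The margin in (a) has to tend to zero. If $\rho(\cA)\leq1-\varepsilon$, then \cite[Theorem~8]{DDJ} and the previous remark give an invariant body of size $n^{O(1/\varepsilon)}$. Property (b) thus forces $\varepsilon=O(\ln N/N)$. \hfill$\triangle$
\end{rem}

\section{Application to the Approximation of the JSR}\label{sec:jsr}

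Let $\cA$ be a pair of nonnegative matrices of dimension $n\geq2$ with $\rho(\cA)>0$. By \cite[Theorem~8]{DDJ}, applied with $l+1$ in place of $l$, it has a convex certificate of rate $n^{1/l}\rho(\cA)$ and size at most $2n\,2^l$. This is polynomial in $n$ when $l=O(\ln n)$. For larger $l$ we prove the following converse.

\begin{thm}\label{thm:jsr}
There are $c_1,c_2>0$ such that, for all integers $n\geq2$ and $l$ with $c_1\ln n\leq l\leq n^{1/3}$, some pair $\cA\subset\{0,1\}^{n\times n}$ with $\rho(\cA)\geq1$ has the following property. Every convex certificate of rate $n^{1/l}\rho(\cA)$ for $\cA$, on any path-complete graph, has size at least $2^{c_2l}$.
\end{thm}

Choose $l$ close to $\ln n/\ln(1+\varepsilon)$. It follows that, for $n^{-1/4}\leq\varepsilon\leq\varepsilon_0$ with $\varepsilon_0>0$ an absolute constant, the least size of a convex certificate of rate $(1+\varepsilon)\rho(\cA)$ is $n^{\Theta(1/\varepsilon)}$ in the worst case over such pairs.

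In view of Theorem~\ref{thm:lift}, it is not enough to prove this for CLFs. We will see that a graph amounts to covering a matrix by rectangles. We therefore need a matrix all of whose large rectangles have large PSD rank.

\subsection{A matrix without large simple rectangles}

Draw $100q$ equations $z^{F_j}=\chi_j$ independently, with $F_j$ a uniform three-element subset of $\langle q\rangle$ and $\chi_j$ a uniform sign. By the theorem of Grigoriev and Schoenebeck \cite{Gri,Sch}, there is a constant $\alpha\in(0,1/100]$ such that, with probability tending to $1$ as $q\to\infty$:
\begin{enumerate}
\item[(E1)] some pseudo-expectation $\pE$ of order $\lfloor\alpha q\rfloor$ satisfies $\pE z^{F_j}=\chi_j$ for all $j$.
\end{enumerate}
The following properties also hold with probability tending to $1$:
\begin{enumerate}
\item[(E2)] every $z$ satisfies at most $3/5$ of the equations;
\item[(E3)] every $I\subseteq\langle q\rangle$ with $|I|\leq q/100$ is disjoint from at least $9/10$ of the sets $F_j$.
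\end{enumerate}
Indeed, by Hoeffding's inequality and a union bound, they fail with probabilities at most $2^qe^{-2q}$ and $2^qe^{-0.98q}$. Let $q$ be large and fix equations with (E1)--(E3). Fix a power of two $b\geq2^{72/\alpha}$, put $d=\lfloor\alpha q/3\rfloor$, and let $p$ be an integer such that
\begin{equation}\label{eq:p}
(3/2)^p\geq24,\qquad3p\leq d.
\end{equation}

A \emph{test} is a $p$-tuple of these equations, and $z$ \emph{passes} the test if it satisfies all of them. Put
\[
T=\lfloor q(5/3)^p\rfloor,\qquad\tau=\tfrac q8(3/2)^p\geq3q.
\]

\begin{lem}\label{lem:tests}
There is a list of $T$ tests such that every $z$ passes at most $3q$ of them and, for every $I\subseteq\langle q\rangle$ with $|I|\leq2d$, at least $2\tau$ of them involve no variable of $I$.
\end{lem}

\begin{proof}
Draw the tests independently and uniformly. By (E2), the number $Z$ of tests passed by a given $z$ is binomial with mean at most $q$. Hence $\Pr(Z\geq3q)\leq8^{-q}\,\E2^Z\leq(e/8)^q$. By (E3), the number of tests avoiding a given $I$ is binomial with mean at least $T(9/10)^p\geq4\tau$. By Chernoff's bound, it is below $2\tau$ with probability at most $e^{-\tau/2}\leq e^{-q}$. Finally, $2^q\big((e/8)^q+e^{-q}\big)<1$ for large $q$.
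\end{proof}

Fix such a list, and let $\psi(z)$ be the number of tests passed by $z$. The function $f=1-\psi/\tau$ takes values in $[0,1]$. The indicator of a test is a product of $p$ factors $(1+\chi_jz^{F_j})/2$, so $\|f\|_*\leq1+T/\tau$.

For $I\subseteq\langle q\rangle$, define $\pE_Iz^F=(-1)^{|F\cap I|}\pE z^F$. This is $\pE$ after a change of sign of the variables in $I$, so it is a pseudo-expectation of order $3d$. Since $\pE(1-\chi_jz^{F_j})^2=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:flip}
\pE_I\big[\chi_jz^{F_j}g\big]=(-1)^{|F_j\cap I|}\,\pE_I\,g\qquad\text{whenever }\deg g\leq3d.
\end{equation}
In particular $\pE\psi=T$, so $\psi$ is not identically zero.

\begin{prop}\label{prop:rect}
Let $q$ be sufficiently large, and let $R=\cX'\times\cY'\subseteq\cX\times\cY$. If the restriction of the matrix $f(x[y])$ to $R$ has PSD rank at most $r$, with $r\geq1$, then $\Pr(R)\leq r2^{-q}$.
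\end{prop}

\begin{proof}
Put $\delta=2^{3q/2}b^{-(d+1)/4}\leq2^{-4q}$ and $h(z)=\Pr(R\mid x[y]=z)$. The indicator of $R$ has PSD rank at most $1$. By Lemma~\ref{lem:smooth}, there is a sum $\mathsf s$ of squares of polynomials of degree at most $d$ with $\|h-\mathsf s\|_*\leq\delta$. We also apply that lemma to the matrix that equals $f(x[y])$ on $R$ and $0$ elsewhere. This gives
\begin{equation}\label{eq:hf}
\pE_I[hf]\geq-r\delta\qquad\text{for every }I.
\end{equation}

The functional $\pE$ may give no weight to $\mathsf s$, but we can repair this by changing few signs. The function $\varphi(I)=\pE_I\mathsf s$ is nonnegative, and it is a polynomial of degree at most $2d$ in $\one_I$. Its average over all $I$ is the constant coefficient of $\mathsf s$, which is at least $\Pr(R)-\delta$. By M\"obius inversion, for every $I_0$,
\[
\varphi(I_0)=\sum_{J\subseteq I_0,\ |J|\leq2d}\ \sum_{I\subseteq J}(-1)^{|J\setminus I|}\varphi(I).
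\]
This sum has at most $3^q$ terms. Hence some $I$ with $|I|\leq2d$ satisfies
\begin{equation}\label{eq:weight}
\varphi(I)\geq3^{-q}(\Pr(R)-\delta).
\end{equation}

Fix this $I$. Since $2d+3p\leq3d$, we can apply \eqref{eq:flip} to the factors of a test one at a time. We find that $\pE_I$ maps the product of $\mathsf s$ and the indicator of the test either to $0$ or to $\varphi(I)$. The second case occurs for every test that avoids $I$. By Lemma~\ref{lem:tests}, $\pE_I[\mathsf s\psi]\geq2\tau\varphi(I)$, that is, $\pE_I[\mathsf sf]\leq-\varphi(I)$. With \eqref{eq:hf} we obtain
\[
-r\delta\leq\pE_I[\mathsf sf]+\|h-\mathsf s\|_*\|f\|_*\leq-\varphi(I)+\delta(1+T/\tau).
\]
Now $T/\tau\leq8(10/9)^q$. For large $q$, \eqref{eq:weight} therefore yields
\[
\Pr(R)\leq3^q\delta\,(r+2+T/\tau)\leq8^q\delta r\leq r2^{-q}.\qedhere
\]
\end{proof}

\subsection{The matrices and their certificates}

We realize $\psi$ by counting paths, as in the reduction of \cite{TB}. Write $x\in\cX$ as a word of length $L_1=bq$ on $\{1,2\}$, and $y\in\cY$ as a word of length $L_2=q\log_2b$, coordinate by coordinate. Every word of length $L=L_1+L_2$ is then a concatenation $xy$.

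A \emph{pattern} consists of a test of the list, together with an index $j_e\in\langle b\rangle$ and a sign $z_e$ for each variable $e$ of that test, such that these signs pass the test. The word $xy$ \emph{matches} the pattern if $y_e=j_e$ and $x_{e,j_e}=z_e$ for all these $e$. A pattern thus prescribes the letters at certain positions and leaves the others free. There are at most $T(2b)^{3p}$ patterns, and $xy$ matches exactly $\psi(x[y])$ of them.

Build a digraph with one cycle of length $L$ for each pattern. The cycles share a vertex $o$ and are otherwise disjoint. The $j$th arc of a cycle accepts the letters that its pattern allows at position $j$. Let the entry $(v',v)$ of $A_i$ be $1$ if an arc from $v$ to $v'$ accepts $i$, and $0$ otherwise. Then
\begin{equation}\label{eq:return}
A_yA_x\be_o=\psi(x[y])\,\be_o.
\end{equation}
Let $U$ be the span of the basis vectors of the vertices at distance $L_1$ from $o$. We have $A_x\be_o\in U$ and $A_yU\subseteq\R\be_o$.

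A walk with prescribed endpoints and prescribed word has at most $3q$ choices for each full turn from $o$ to $o$, and no other choices. Hence the entries of $A_w$ are at most $(3q)^{|w|/L}$. Together with \eqref{eq:return} and $\psi\not\equiv0$, this gives
\begin{equation}\label{eq:rho}
1\leq\rho(\cA)^L\leq3q.
\end{equation}
The dimension is at most $LT(2b)^{3p}\leq Lq(14b^3)^p$. We may increase it by adding isolated vertices.

\begin{prop}\label{prop:cover}
Every convex certificate of rate $\gamma=(\tau/2)^{1/L}$ for $\cA$ has size at least $2^{(q-1)/2}$.
\end{prop}

\begin{proof}
Let $(S,E)$ and $(K_a)$ be the certificate, and put $s_a=\sup\{t:t\be_o\in K_a\}\in(0,\infty)$. For $a,a'\in S$, let $R_{a,a'}$ be the set of pairs $(x,y)$ such that $x$ labels a path from $a$ to $a'$, and $y$ labels a path from $a'$ to some node $a''$ with $s_{a''}\leq s_a$. Each $R_{a,a'}$ is a rectangle.

These rectangles cover $\cX\times\cY$. Indeed, the word $(xy)^{|S|}$ labels a path. Since $s$ takes at most $|S|$ values, it cannot increase strictly across each of the $|S|$ copies of $xy$.

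Let $(x,y)\in R_{a,a'}$. The inclusions along the first path show that
\[
\xi_x=\tfrac12s_a\gamma^{-L_1}A_x\be_o\in K_{a'}\cap U.
\]
Those along the second path show that $\gamma^{-L_2}A_y\xi\in K_{a''}\cap\R\be_o$ for every $\xi\in K_{a'}\cap U$. Hence the affine function
\[
\ell_y(\xi)=1-\frac{\be_o^\top A_y\xi}{s_a\gamma^{L_2}}
\]
is nonnegative on $K_{a'}\cap U$. By \eqref{eq:return}, $\ell_y(\xi_x)=1-\psi(x[y])/(2\gamma^L)=f(x[y])$. Lemma~\ref{lem:fact} and Proposition~\ref{prop:rect} give $\Pr(R_{a,a'})\leq(\sxc(K_{a'})+1)2^{-q}$. Summing over all pairs of nodes, we get
\[
2^q\leq|S|\sum_{a'\in S}\big(\sxc(K_{a'})+1\big)\leq2\Big(\sum_{a\in S}\sxc(K_a)\Big)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jsr}]
Recall that $\alpha$ and $b$ are absolute constants. Put
\[
\omega=\frac{\ln(3/2)}{6\ln(14b^3)},\qquad p=\Big\lfloor\frac{\ln n}{3\ln(14b^3)}\Big\rfloor,\qquad q=\Big\lfloor\frac{\omega l}{2b}\Big\rfloor.
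\]
If $c_1$ is large enough, then $c_1\ln n\leq l\leq n^{1/3}$ implies that $q$ is as large as required above, that \eqref{eq:p} holds, and that $n^\omega\geq72$. We have $q\leq L\leq2bq\leq\omega l\leq n^{1/3}$ and $(14b^3)^p\leq n^{1/3}$. So the matrices can be given dimension exactly $n$. Moreover $(3/2)^p\geq\frac23n^{2\omega}\geq48n^\omega$. By \eqref{eq:rho},
\[
\big(n^{1/l}\rho(\cA)\big)^L\leq3q\,n^\omega\leq\tfrac q{16}(3/2)^p=\tau/2.
\]
Bodies are convex and contain $0$, so a certificate remains valid when its rate is increased. Proposition~\ref{prop:cover} shows that its size is at least $2^{(q-1)/2}$, which is at least $2^{c_2l}$ for a suitable $c_2>0$.
\end{proof}

\section{Conclusion}

The order relations of \cite{DDJ} identify all path-complete graphs once the template is closed under minimum and maximum. We have shown that this identification can cost an exponential factor, already for two nonnegative matrices. The cost cannot be avoided by any other formula in minima, maxima and sums of nonnegative linear forms, nor by any semidefinite description of a convex CLF. We have also shown that, in the range of Theorem~\ref{thm:jsr}, the copositive De Bruijn hierarchy is worst-case optimal up to a polynomial among all path-complete certificates with convex pieces.

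The constants in our exponents are very small, and we have not tried to optimize them. Our bounds do not cover general nonconvex functions, or expressions in which intermediate results can be reused at no cost. We also leave open whether the small certificate in Theorem~\ref{thm:lift} can be made quadratic, and whether its margin $N^{-2}$ can be raised to the order $\ln N/N$.

\appendix
\section{Semidefinite Factorizations and Sums of Squares}\label{sec:app}

We prove the two tools so that the paper can be checked on its own. For Lemma~\ref{lem:smooth}, the rescaling step goes back to \cite{BDP} and the overall scheme to \cite{LRS}. The idea of smoothing square roots of the factors is, to our knowledge, due to \cite{OAI}.

\begin{proof}[Proof of Lemma~\ref{lem:fact}]
Take a smallest description $(\Psi,\Phi)$ of $K$. Restrict $w$ to the affine hull of $\{\Phi\succeq0\}$, and compress $\Phi$ to its range at a relative interior point. The feasible set is unchanged, and the LMI is now strictly feasible. By semidefinite duality, $\ell_y(\Psi(w))=\tr(Y_y\Phi(w))+\beta_y$ with $Y_y\succeq0$ and $\beta_y\geq0$. Evaluate this identity at feasible preimages of the points $\xi_x$.
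\end{proof}

Put $\theta=b^{-1/4}$. For $z\in\{\pm1\}^q$, let $J(z)$ be the block column with blocks $\theta^{|F|}z^F\,\mathrm{Id}_r$, indexed by $F\subseteq\langle q\rangle$.

\begin{lem}\label{lem:gram}
Let $X_x$, $x\in\cX$, be PSD matrices of order $r$. There are PSD matrices $W_y$, $y\in\cY$, of order $2^qr$ such that, for all $y$ and $z$,
\[
J(z)^\top W_yJ(z)=\E_x\big[X_x\mid x[y]=z\big],\qquad\text{and}\qquad\E_y\|W_y\|_{\rm F}^2\leq2^q\,\E_x\|X_x\|_{\rm F}^2.
\]
\end{lem}

\begin{proof}
We use the classical inequality
\begin{equation}\label{eq:sqrt}
\|(X-Y)^2\|_{\rm F}\leq\|X^2-Y^2\|_{\rm F}\qquad(X,Y\succeq0).
\end{equation}
To check it, let $v$ be a unit eigenvector of $X-Y$ with eigenvalue $\lambda$. Then $v^\top(X^2-Y^2)v=\lambda\,v^\top(X+Y)v$, which has modulus at least $\lambda^2$. Sum the squares over an orthonormal eigenbasis.

First let $q=1$. Put $G=\E X_x$ and $\Delta_y=\E[x_{1,y}X_x]$, so that the conditional expectation is $G+z\Delta_y\succeq0$. Write $(G\pm\Delta_y)^{1/2}=S\pm D$ with $S,D$ symmetric, and let
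\[
W_y=\begin{bmatrix}S&\theta^{-1}D\end{bmatrix}^\top\begin{bmatrix}S&\theta^{-1}D\end{bmatrix}.
\]
Then $J(z)^\top W_yJ(z)=(S+zD)^2=G+z\Delta_y$. We have $S^2+D^2=G$, and \eqref{eq:sqrt} gives $\|D^2\|_{\rm F}\leq\frac12\|\Delta_y\|_{\rm F}$. Therefore
\[
\|W_y\|_{\rm F}=\|S^2+\theta^{-2}D^2\|_{\rm F}\leq\|G\|_{\rm F}+\tfrac{\sqrt b}2\|\Delta_y\|_{\rm F}.
\]
By Bessel's inequality, $\E_y\|W_y\|_{\rm F}^2\leq2\|G\|_{\rm F}^2+\frac12\sum_y\|\Delta_y\|_{\rm F}^2\leq2\,\E\|X_x\|_{\rm F}^2$.

For $q>1$, fix the last block $x_q$ and apply the induction hypothesis to the other blocks. This gives PSD matrices $W'_{y'}(x_q)$, where $y'\in\langle b\rangle^{q-1}$. For each $y'$, apply the case $q=1$ to the family $x_q\mapsto W'_{y'}(x_q)$, and call the result $W_{(y',y_q)}$. The two identities compose by linearity, and the factors $2^{q-1}$ and $2$ multiply.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
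We may assume that $\Gamma\neq0$. Write $\Gamma(x,y)=\tr(X_xY_y)$, and compress all factors to the range of $\sum_xX_x$; this can only decrease $r$. Let $X^*$ maximize the determinant on the convex hull of the $X_x$. After a congruence of the $X_x$ and the inverse congruence of the $Y_y$, we have $X^*=\mathrm{Id}$. First-order optimality gives $\tr X_x\leq r$. Also $\tr Y_y=\tr(X^*Y_y)\leq1$, since this is an average of entries of $\Gamma$. Thus $\|X_x\|_{\rm F}\leq r$ and $\|Y_y\|_{\rm F}\leq1$.

Take $W_y$ from Lemma~\ref{lem:gram}, denote its blocks by $W_y^{F,F'}$, and put $Z_{F,F'}=\E_y\tr(W_y^{F,F'}Y_y)$. The matrix $Z$ is PSD of order $2^q$, and $\|Z\|_{\rm F}\leq\E_y\|W_y\|_{\rm F}\leq2^{q/2}r$. Conditioning on $x[y]=z$ leaves $y$ uniform, so
\[
\overline\Gamma(z)=\sum_{F,F'}Z_{F,F'}\,\theta^{|F|+|F'|}z^Fz^{F'}.
\]
Let $\mathsf s$ be the part of this sum with $|F|,|F'|\leq d$. It is a sum of squares of polynomials of degree at most $d$, because a principal submatrix of $Z$ is PSD. The remaining terms have total norm at most
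\[
\theta^{d+1}\sum_{F,F'}|Z_{F,F'}|\leq\theta^{d+1}2^q\|Z\|_{\rm F}\leq r\,2^{3q/2}b^{-(d+1)/4}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AJ} A.~A. Ahmadi and R.~M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. \emph{Nonlinear Anal. Hybrid Syst.} 21, 2016.

\bibitem{AJPR} A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo and M.~Roozbehani. Joint spectral radius and path-complete graph Lyapunov functions. \emph{SIAM J. Control Optim.} 52, 2014.

\bibitem{BN} V.~D. Blondel and Yu.~Nesterov. Computationally efficient approximations of the joint spectral radius. \emph{SIAM J. Matrix Anal. Appl.} 27, 2005.

\bibitem{BT} V.~D. Blondel and J.~N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.} 41, 2000.

\bibitem{BDP} J.~Bri\"et, D.~Dadush and S.~Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Math. Program.} 153, 2015.

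\bibitem{DDJ} V.~Debauche, M.~Della Rossa and R.~M. Jungers. Comparison of path-complete Lyapunov functions via template-dependent lifts. arXiv:2110.13474, 2021.

\bibitem{DDJ22} V.~Debauche, M.~Della Rossa and R.~M. Jungers. Necessary and sufficient conditions for template-dependent ordering of path-complete Lyapunov methods. In \emph{HSCC}, 2022.

\bibitem{DDJ23} V.~Debauche, M.~Della Rossa and R.~M. Jungers. Characterization of the ordering of path-complete stability certificates with addition-closed templates. In \emph{HSCC}, 2023.

\bibitem{GJW} M.~G\"o\"os, R.~Jain and T.~Watson. Extension complexity of independent set polytopes. \emph{SIAM J. Comput.} 47, 2018.

\bibitem{GP} M.~G\"o\"os and T.~Pitassi. Communication lower bounds via critical block sensitivity. In \emph{STOC}, 2014.

\bibitem{GPT} J.~Gouveia, P.~A. Parrilo and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38, 2013.

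\bibitem{Gri} D.~Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.} 259, 2001.

\bibitem{Hru} P.~Hrube\v{s}. On the nonnegative rank of distance matrices. \emph{Inform. Process. Lett.} 112, 2012.

\bibitem{JJ} W.~Jongeneel and R.~M. Jungers. Ordering and refining path-complete Lyapunov functions through composition lifts. arXiv:2503.18189, 2025.

\bibitem{KL} P.~K. Kothari and A.~D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem{LRS} J.~R. Lee, P.~Raghavendra and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{STOC}, 2015.

\bibitem{Lub} A.~Lubotzky. \emph{Discrete Groups, Expanding Graphs and Invariant Measures}. Birkh\"auser, 1994.

\bibitem{NJ} L.~Ninite and R.~M. Jungers. Iterative graph lifting for automatic design of path-complete stability certificates. arXiv:2607.00637, 2026.

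\bibitem{OAI} OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{PJ} P.~A. Parrilo and A.~Jadbabaie. Approximation of the joint spectral radius using sum of squares. \emph{Linear Algebra Appl.} 428, 2008.

\bibitem{PAAJ} M.~Philippe, N.~Athanasopoulos, D.~Angeli and R.~M. Jungers. On path-complete Lyapunov functions: geometry and comparison. \emph{IEEE Trans. Automat. Control} 64, 2019.

\bibitem{Sch} G.~Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. In \emph{FOCS}, 2008.

\bibitem{TB} J.~N. Tsitsiklis and V.~D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate. \emph{Math. Control Signals Systems} 10, 1997.

\end{thebibliography}

\end{document}
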